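# Minimax-regret treatment rules with unbalanced designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact minimax-regret treatment rules are known for balanced experiments and for random assignment to two treatments. This paper derives exact rules for two leading unbalanced designs, valid at every sufficiently large sample size. With two treatments sampled in any fixed ratio, the empirical success rule is minimax once its ties are broken according to the pooled success rate. With random assignment to three, four, or five treatments, maximizing successes minus failures is minimax under a related tie-breaking rule. I then rank designs for any number $K\ge3$ of treatments. In large samples the balanced allocation is never optimal: moving one subject to another arm strictly lowers minimax regret. However, no fixed allocation gains more than the equivalent of $(K+1)/3$ subjects. Random assignment also beats the balanced allocation, and I compute its limiting gain exactly.

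## 1 Introduction

A planner who runs an experiment must decide how to allocate subjects and how to choose a treatment afterwards. Following Manski (2004), both decisions can be judged by maximum regret. For bounded outcomes, the known exact solutions rely on symmetry. In a balanced experiment the empirical success rule is minimax for any number of treatments (Bahadur & Goodman, 1952; Lehmann, 1966; Masten, 2023; Chen & Guggenberger, 2025). With two treatments, exact solutions also cover assignment by a fair coin (Schlag, 2006; Stoye, 2009).

Masten (2023) points out that the minimax rule for an unbalanced allocation is unknown even with two treatments. He also shows that Stoye's rule for random assignment is not minimax with three treatments. His computations suggest two rankings: balanced allocations beat unbalanced ones, and random assignment beats every fixed allocation.

In the first part of this paper I derive exact minimax rules for two treatments in any fixed ratio (theorem 1), and for random assignment to three, four, or five treatments (theorem 2). Both theorems require the sample size to exceed a threshold, which I do not compute. Above it they hold with no approximation error.

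In the second part I settle both rankings in large samples. The first fails for every $K\ge3$, although by a bounded number of subjects (theorem 3). Random assignment beats the balanced allocation for every $K\ge3$. It beats all fixed allocations when $K$ is large, but not when $K=3$ (theorem 4).

Earlier work on these designs is mostly numerical. Masten (2023) computes rules for arms of size at most five. Aradillas Fernández et al. (2024) and Guggenberger and Huang (2025) give approximation algorithms, and the latter solve the case of an empty arm. Chen and Guggenberger (2025) solve a few small cases of random assignment, such as two subjects and three treatments. Manski and Tetenov (2016) show that balance minimizes certain upper bounds on regret. The Gaussian limits of Hirano and Porter (2009), Masten (2023), and Joo (2025) cannot separate the rules and designs compared here, because they agree to first order.

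I use several existing ideas. Verifying a rule against a symmetric two-point prior follows Schlag (2006) and Stoye (2009). Measuring second-order differences in subjects follows Hodges and Lehmann (1970). Sawtooth corrections to normal approximations go back to Esseen (1945), and Decrouez and Hall (2013) show that such corrections depend on the arithmetic of the sample sizes.

## 2 Exact finite-sample minimax-regret rules

### 2.1 Setup

There are $K$ treatments with binary outcomes and success probabilities $\theta\in[0,1]^K$. By Schlag's (2006) binary randomization, all results carry over to arbitrary outcome distributions on $[0,1]$. Treatment $k$ is given to $N_k$ subjects and yields $S_k$ successes. Let $N=\sum_kN_k$ and $\bar Y=\sum_kS_k/N$. A rule $\delta$ maps the data to choice probabilities, and its regret is

$$R(\delta,\theta)=\sum_k(\max_l\theta_l-\theta_k)\,\mathbb E_\theta\delta_k. \tag{1}$$

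For a fixed, or *ex ante known*, allocation let $V(N_1,\dots,N_K)=\min_\delta\max_\theta R(\delta,\theta)$. Under *random assignment*, which Masten calls an ex ante unknown allocation, each subject independently receives each treatment with probability $1/K$. Write $V^{\rm r}(N)$ for its minimax regret.

The results involve a few Gaussian constants. Let $Z_1,\dots,Z_K$ be independent standard normals and let $P(x)=\mathbb P(Z_1+x>\max_{l\ge2}Z_l)$. Let $\Delta$ maximize $x(1-P(x))$ over $x>0$, and let $c$ be the maximum. Let $\zeta$ have density proportional to $\phi(z-\Delta)\phi(z)\Phi(z)^{K-2}$. Define

$$y=\zeta-\Delta,\qquad \mu=2\mathbb E\zeta-\Delta,\qquad G=\tfrac14\big[(K-1)(\mathbb E[y\zeta]-1)+\mathbb Ey^2\big]. \tag{2}$$

These quantities depend only on $K$.

### 2.2 Two treatments with a fixed allocation

Fix coprime positive integers $p,q$. Suppose $D=pN_2-qN_1$ is even, and define the integer

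$$W=p(S_2-N_2/2)-q(S_1-N_1/2).$$

The main case is $D=0$. Then the allocation ratio is $p:q$, and $W$ has the sign of $S_2/N_2-S_1/N_1$.

Let $\delta^\gamma$ choose treatment 2 if $W>0$ and treatment 1 if $W<0$. If $W=0$, it chooses treatment 2 with probability $\frac12+\gamma(\bar Y-\frac12)$, truncated to $[0,1]$.

For $\xi>0$ let $\theta(\xi)=\big((1+e^{q\xi})^{-1},(1+e^{-p\xi})^{-1}\big)$. Define

$$\rho=\max_{\xi>0}\ [\theta_2(\xi)-\theta_1(\xi)]\,\big[\mathbb P_{\theta(\xi)}(W<0)+\tfrac12\mathbb P_{\theta(\xi)}(W=0)\big], \tag{3}$$

and let $\theta^*$ be a maximizing state. The coefficient $\gamma$ is chosen to solve the scalar equation

$$\sum_k\frac{\partial R}{\partial\theta_k}(\delta^\gamma,\theta^*)=0. \tag{4}$$

Let $z_0\approx0.752$ maximize $z\Phi(-z)$, and put $\gamma_0=(q-p)(1+2z_0^2)/3-D$.

**Theorem 1** *Fix $p,q$ and $\varepsilon>0$. There is an $N_0$ such that the following hold for every allocation with $N\ge N_0$ and $D$ even.*

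1. *If $D^2\le(2z_0-\varepsilon)\sqrt{pqN}$, then (4) has a solution $\gamma=\gamma_0+o(1+|D|)$ for which $\delta^\gamma$ is exactly minimax. Moreover $V(N_1,N_2)=\rho$, and the uniform prior on $\{\theta^*,\mathbf 1-\theta^*\}$ is least favorable.*
2. *If $(2z_0+\varepsilon)\sqrt{pqN}\le D^2\le N^2/4$, then $V(N_1,N_2)>\rho$.*

For example, in a large $1:2$ trial the minimax rule picks the higher sample mean. At a tie it picks the larger arm with probability about $\frac12+0.71(\bar Y-\frac12)$.

When $p=q=1$ and $N$ is even, $\rho$ does not depend on the allocation. Some imbalance is therefore exactly free: minimax regret equals its balanced value until $|N_1-N_2|$ reaches $(\sqrt{2z_0}+o(1))N^{1/4}$.

### 2.3 Many treatments with random assignment

Let $T_k=2S_k-N_k$ be successes minus failures. Stoye's rule maximizes $T_k$ and breaks ties uniformly. In this subsection $\delta^\gamma$ denotes the following modification.

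1. Find the treatments with the largest $T_k$.
2. With probability $\min\{1,\gamma\bar Y\}$, keep only those among them with the fewest subjects.
3. Choose uniformly among the treatments that remain.

Let $\theta^*$ maximize the regret of Stoye's rule $\delta^0$ over the states $(a,1-a,\dots,1-a)$ with $a\in[\frac12,1]$.

**Theorem 2** *Suppose $K\ge3$ and $\mu<3/\sqrt\pi$, which holds for $K=3,4,5$. For all sufficiently large $N$, equation (4) has a solution $\gamma=2\sqrt\pi\mu/3+o(1)$ for which $\delta^\gamma$ is exactly minimax under random assignment. Moreover $V^{\rm r}(N)=R(\delta^0,\theta^*)$, and the uniform prior on the permutations of $\theta^*$ is least favorable.*

### 2.4 Discussion

In both theorems nature chooses a prior under which the planner is indifferent on many samples. Tie-breaking does not affect Bayes risk, but it does affect the slope of regret in $\theta$. Equation (4) uses this freedom to make $\theta^*$ a stationary point. The proofs show that it is then the global maximum.

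This pattern is visible in table 6 of Masten (2023), where three of the five computed rules differ from empirical success only at ties. For the allocation $(2,3)$, formula (3) gives $0.0732$, which is his computed minimax value. For $(1,2)$ it gives $0.096$ against his $0.0986$, which indicates that some lower bound on $N$ is needed.

I do not know the exact rule for two-treatment allocations outside theorem 1, or for random assignment when $\mu\ge3/\sqrt\pi$, as happens for large $K$.

## 3 Comparison of sampling designs

Let $V_n=V(n,\dots,n)$, which is asymptotic to $c/(2\sqrt n)$. For a design with minimax regret $V$, define its *gain*

$$\Gamma=Kn\big[(V_n/V)^2-1\big]. \tag{5}$$

The design beats the balanced one exactly when $\Gamma>0$. Since regret scales as the inverse square root of sample size, $\Gamma$ is measured in subjects. Throughout, $K$ is fixed and $n\to\infty$.

### 3.1 Fixed allocations

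**Theorem 3** *Let $K\ge2$.*

1. *Let $N_k=n+d_k$ for fixed integers $d_k$, of which $K_o$ are odd. Then*
$$\Gamma\to\sum_kd_k+\frac{K_o(K-K_o)}{K-1}.$$
2. *Along any sequence of allocations with $\sum_kN_k=Kn$, we have $\limsup\Gamma\le(K+1)/3$. If $\Gamma\ge0$ along the sequence, then $N_k=n+O(\sqrt n)$ for every $k$.*

Moving one subject between two arms gains $2(K-2)/(K-1)$, which is positive for every $K\ge3$. Taking $\sum_kd_k=0$ and $K_o$ an even number nearest $K/2$ gains at least $K/4$. For $K\ge5$, the allocation $(n-1,n-1,n+1,n,\dots,n)$ beats the balanced one while using fewer subjects.

The gain comes from avoiding ties. The worst states have success rates near one half, where treatments are effectively compared by $S_k-N_k/2$. Two such scores cannot tie when the sample sizes have opposite parity.

### 3.2 Random assignment

Define
$$\psi(g)=\sum_{i\ge1}\frac{e^{-4\pi^2i^2g^2}}{4\pi^2i^2}\in\big(0,\tfrac1{24}\big].$$

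**Theorem 4** *Let $K\ge3$. The gain from randomly assigning $Kn$ subjects converges to*
$$\Gamma_K=G+\frac K3-K\max_g\big[2\psi(g)-(g-\mu/6)^2\big].$$
*Moreover $\Gamma_K>0$ for every $K\ge3$, $\Gamma_3<1$, and $\Gamma_K/K\to\infty$ as $K\to\infty$.*

### 3.3 Discussion

With three treatments and all large $n$, the two theorems give
$$V(n-1,n,n+1)<V^{\rm r}(3n)<V(n,n,n).$$
For each sufficiently large $K$, random assignment eventually beats every fixed allocation.

For practice, theorem 3 supports balance among fixed allocations, since it loses at most about a third of a subject per arm. I have not located the best fixed allocation's gain within the range from $K/4$ to $(K+1)/3$.

## A Proofs

Let $P_k(m,v)$ be the probability that the $k$th of $K$ independent $\mathcal N(m_l,v_l)$ variables is the largest. Write $P_k(u)=P_k(u,\mathbf 1)$, $\partial_l=\partial/\partial m_l$, and
$$r(u)=\sum_k(\max_lu_l-u_k)P_k(u).$$
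All derivatives of $P_k$ are bounded for $v$ in a compact subset of $(0,\infty)^K$. Also $\sum_l\partial_lP_k=0$ and $\partial P_k/\partial v_l=\frac12\partial_l^2P_k$. Write $P'=P'(\Delta)$, so that $1-P(\Delta)=\Delta P'$ and $c=\Delta^2P'$. Lemmas S4–S6 are in appendix B, which does not depend on this appendix.

For integers $x$,

$$\operatorname{sgn}x=\frac1{2\pi}\int_{-\pi}^{\pi}\sin(\omega x)\cot\frac\omega2\,d\omega,\qquad \mathbb 1(x=0)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\omega x}\,d\omega. \tag{6}$$

Expectations are polynomials in $\theta$, so they are also defined for complex $\theta$.

### A.1 Two treatments

Let $\sigma^2=(q^2N_1+p^2N_2)/4$, and use coordinates $(z,t)$ given by
$$\theta_1=\tfrac12+t-\frac{qz}{4\sigma},\qquad\theta_2=\tfrac12+t+\frac{pz}{4\sigma}.$$
Put $v=1-4t^2$ and $x=z/\sqrt v$.

**Lemma S1** *There is a $t_0\in(0,\frac14]$ such that, uniformly over even $D$ with $|D|\le N/2$ and complex $(z,t)$ with $z$ bounded, $|t|\le t_0$, and $|Dt|\le\sigma$,*

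$$\mathbb P(W<0)+\tfrac12\mathbb P(W=0)=\Phi(-x)+\frac{t\phi(x)}{\sigma\sqrt v}\Big[\frac{(q-p)(1+2x^2)}3-D\Big]+O\Big(\frac{1+|Dt|^2}{\sigma^2}\Big), \tag{7}$$

$$\mathbb P(W=0)=\frac{\phi(x)}{\sigma\sqrt v}+O\Big(\frac{1+|Dt|}{\sigma^2}\Big), \tag{8}$$

$$\mathbb E\big[(\bar Y-\tfrac12)\mathbb 1(W=0)\big]=t\,\mathbb P(W=0)+O(\sigma^{-2}). \tag{9}$$

*Proof* Let $\chi(\omega)=\mathbb Ee^{i\omega W}$. At $\theta=(\frac12,\frac12)$ we have $|\chi|=|\cos(q\omega/2)|^{N_1}|\cos(p\omega/2)|^{N_2}$. Both $N_k$ are of order $N$, and $p,q$ are coprime. So $\chi$ is exponentially small on $\omega_0\le|\omega|\le\pi$ for any fixed $\omega_0>0$. By continuity of the factors, this persists for nearby complex $\theta$.

For small $\omega_0$ and $|\omega|\le\omega_0$, $\log\chi$ equals its cubic Taylor polynomial plus $O(N\omega^4)$. Since $q^3N_1-p^3N_2=4\sigma^2(q-p)-pqD$, the first three cumulants of $W$ are
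$$\sigma z+Dt,\qquad\sigma^2v+2(q-p)\sigma tz+O(1),\qquad2(q-p)\sigma^2tv+O(\sigma).$$
In particular $|\chi|\le Ce^{-\sigma^2\omega^2/8}$ on this range.

Insert $\chi$ in (6), rescale $\omega$ by $\sigma$, and use $\cot(\omega/2)=2/\omega+O(\omega)$. This gives (8). It also shows that the left side of (7) is
$$\Phi(-\tilde x)-\tfrac16\kappa(\tilde x^2-1)\phi(\tilde x)+O(\sigma^{-2}),$$
where $\tilde x$ and $\kappa$ are the standardized mean and third cumulant. Up to the remainder in (7),
$$\tilde x=x+\frac{t\,[D-(q-p)x^2]}{\sigma\sqrt v},\qquad\kappa=\frac{2(q-p)t}{\sigma\sqrt v}.$$
This yields (7). Finally, $\mathbb E[(\bar Y-\frac12)e^{i\omega W}]$ equals $\chi(\omega)[t+O(|\omega|+1/\sigma)]$ near zero and is exponentially small elsewhere. This yields (9). $\square$

**Proof of theorem 1** *Step 1: the prior.* The likelihood ratio of $\theta(\xi)$ to $\mathbf 1-\theta(\xi)$ is $e^{2\xi W}$. For the uniform prior on these states, the Bayes rules are therefore those that follow the sign of $W$. The Bayes risk is the maximand in (3), so $V\ge\rho$.

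Exchanging successes and failures shows that $R(\delta^\gamma,\theta)=R(\delta^\gamma,\mathbf 1-\theta)$. Hence $R(\delta^\gamma,\theta(\xi))$ equals the maximand in (3) for every $\gamma$. For part 1 it suffices to show that $\theta^*$ maximizes
$$f_\gamma(z,t)=\frac{4\sigma}{p+q}R(\delta^\gamma,\theta)=z\,\mathbb E\delta^\gamma_1$$
over $z\ge0$.

Let $c_0=z_0\Phi(-z_0)=z_0^2\phi(z_0)$. On the curve $\theta(\xi)$, $\mathbb EW$ is at least a constant times $\sigma z$, and $t=O(\sigma^{-3})$ for bounded $z$. By Chebyshev's inequality and (7), the coordinates of $\theta^*$ satisfy
$$z^*\to z_0,\qquad t^*=O(\sigma^{-3}),\qquad f_\gamma(z^*,t^*)=c_0+O(\sigma^{-2}).$$

*Step 2: stationarity.* Assume the hypothesis of part 1, and consider $\gamma=O(1+|D|)$. Define $\tilde f_\gamma$ like $f_\gamma$, but without truncating the tie-breaking probability. Truncation matters only if $|\gamma(\bar Y-\frac12)|>\frac12$. By Hoeffding's inequality, $f_\gamma-\tilde f_\gamma$ and its first two derivatives are $O(e^{-N^{1/3}})$ for bounded real $z$ and real $|t|\le t_1:=t_0/(1+|\gamma|)$.

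Apply Cauchy's estimate to the remainders in (7)–(9), on a disc in $t$ with radius of order $1/(1+|D|)$. This gives
$$\partial_tf_\gamma(z^*,t^*)=\frac{z^*\phi(z^*)}{\sigma}\big[\gamma_0-\gamma+o(1+|D|)\big].$$
By continuity in $\gamma$, (4) has a solution $\gamma=\gamma_0+o(1+|D|)$. Fix it. The derivative along the curve also vanishes at $\theta^*$, and the curve is transversal to the $t$ direction. So $\theta^*$ is stationary.

*Step 3: local maximality.* By lemma S1, $\tilde f_\gamma$ converges to
$$F(z,t)=z\Phi\big(-z/\sqrt{1-4t^2}\big)$$
uniformly on a complex neighborhood of $(z_0,0)$. Its second derivatives therefore converge too. The Hessian of $F$ at $(z_0,0)$ is diagonal, with negative entries $(z_0^2-2)\phi(z_0)$ and $-4c_0$. Thus $f_\gamma$ is strictly concave on $U\cap\{|t|\le t_1\}$ for a fixed ball $U$ around $(z_0,0)$, and $\theta^*$ is its maximizer there.

*Step 4: global maximality.* Chebyshev's inequality and the central limit theorem give $f_\gamma-F\to0$ uniformly over states with $z\ge0$, where $F=0$ at $|t|=\frac12$. So any global maximizer $(z,t)$ tends to $(z_0,0)$.

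Suppose $|t|>t_1$ along a subsequence. Then $|D|\to\infty$, $\gamma\sim-D$, and $|Dt|$ is bounded away from zero. Since $D^2=O(\sigma)$, both $1/\sigma$ and $|Dt|/\sigma$ are $O(t^2)$. Also $\gamma(\bar Y-\frac12)=\gamma t+o(1)$ outside an event of probability $o(\sigma^{-2})$. Hence (7) and (8) give
$$f_\gamma(z,t)\le c_0\sqrt{1-4t^2}+\frac{c_0}{z_0\sigma}\big(|Dt|-\tfrac12\big)_++o(t^2)\le c_0-c_0t^2\Big(2-\frac{D^2}{2z_0\sigma}+o(1)\Big).$$
The second inequality uses $(|w|-\frac12)_+\le w^2/2$. Because $2\sigma\sim\sqrt{pqN}$, the last bracket is bounded below by a positive constant. Since $t^2\sigma^2\to\infty$, the bound is less than $f_\gamma(z^*,t^*)$. This contradiction proves part 1.

*Step 5: part 2.* If $V=\rho$, a minimax rule is Bayes for the prior of step 1, so it chooses treatment 1 whenever $W<0$. At $z=z_0$ and $t=-1/D$, (7) and (8) bound its scaled regret below by
$$c_0\Big[1-\frac{2+o(1)}{D^2}+\frac{1+o(1)}{2z_0\sigma}\Big].$$
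Under the hypothesis of part 2, this exceeds $c_0$ by a positive multiple of $1/\sigma$. That contradicts the value of $\rho$ found in step 1. $\square$

### A.2 The exact rule under random assignment

**Proof of theorem 2** Lemma S6 verifies the hypothesis for $K=3,4,5$. Put $n=N/K$ and
$$\theta_k=\tfrac12+t+\frac{u_k}{2\sqrt n},\qquad\sum_{k\ge2}u_k=0.$$
Define $g_n$ by $2\sqrt nR(\delta^\gamma,\theta)=r(u)+g_n(u,t)/\sqrt n$. Let $\gamma_\infty=2\sqrt\pi\mu/3\in(0,2)$, and let $\gamma$ range over a compact neighborhood of $\gamma_\infty$ in $(0,2)$.

*Step 1: the prior.* Consider the uniform prior on permutations of $(a,1-a,\dots,1-a)$. The posterior probability that $k$ is best is proportional to $(a/(1-a))^{T_k}$. Every $\delta^\gamma$ is Bayes and permutation invariant, so its regret at these states is the Bayes risk and does not depend on $\gamma$. It suffices to show that $\theta^*$ maximizes $R(\delta^\gamma,\cdot)$. By lemma S5, the coordinates of $\theta^*$ tend to $(\Delta e_1,0)$.

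*Step 2: a decomposition.* Let $I(x)=(1+\operatorname{sgn}x)/2$. Represent the tie-breaking by a random priority order, and let $\epsilon_l=\pm1$ indicate whether $k$ has priority over $l$. Then
$$\mathbb 1(k\text{ is chosen})=\prod_{l\ne k}\big[I(T_k-T_l)+\tfrac12\epsilon_l\mathbb 1(T_k=T_l)\big].$$
Expanding gives $\mathbb E\delta_k^\gamma=A_k+B_k+C_k$. Here $A_k=\mathbb E\prod_{l\ne k}I(T_k-T_l)$,
$$B_k=\sum_{l\ne k}\mathbb E\Big[\tfrac12\min\{1,\gamma\bar Y\}\operatorname{sgn}(N_l-N_k)\mathbb 1(T_k=T_l)\prod_{j\ne k,l}I(T_k-T_j)\Big],$$
and $C_k$ collects the terms with at least two ties.

I evaluate these by (6) and the following observation. Suppose a function on a torus satisfies

$$|\partial^\alpha\chi(w)|\le Cn^{|\alpha|/2}e^{-n|w-w_0|^2/C}\quad\text{for all }\alpha\text{ with entries in }\{0,1\}. \tag{10}$$

Integrate it against principal-value cotangent kernels in some coordinates and Lebesgue measure in $j$ others. The result is $O(n^{-j/2})$. To see this, antisymmetrize in each coordinate where the kernel is singular at $w_0$, and rescale by $\sqrt n$.

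*Step 3: real states.* Let $u$ be bounded. The characteristic function of the differences of the $T_k$ is
$$\chi(w)=\Big[\frac1K\sum_k\big(\theta_ke^{iw_k}+(1-\theta_k)e^{-iw_k}\big)\Big]^N,\qquad\sum_kw_k=0\pmod{2\pi}.$$
Either all $\theta_k\ge\frac13$ or all $\theta_k\le\frac23$. So the bracket has modulus at most $\frac23+\frac13|K^{-1}\sum_ke^{iw_k}|$. Hence $|\chi|$ has a Gaussian bound of width $n^{-1/2}$ around the points $(2\pi j/K)\mathbf 1$. Elsewhere $\chi$ and its derivatives are exponentially small. This gives $B_k=O(n^{-1/2})$ and $C_k=O(1/n)$.

The kernels are bounded near the nonzero peaks, which thus contribute $O(n^{-(K-1)/2})=O(1/n)$ to $A_k$. Near zero, $\chi$ differs from its one-term Edgeworth approximation by $1/n$ times a function satisfying (10). A contrast $w\cdot T/\sqrt n$ has mean $w\cdot u$, variance $|w|^2+O(1/n)$, and third cumulant $2t\sum_kw_k^3/\sqrt n+O(1/n)$. Therefore, uniformly in $t$,
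$$A_k=P_k(u)+\frac t{3\sqrt n}\sum_l\partial_l^3P_k(u)+O(1/n).$$

Now let $u\to\Delta e_1$, and let $t$ and $\gamma$ converge. Invert the joint characteristic function in $T_1-T_l$ only, and apply Lévy's continuity theorem to the other differences. This shows that $\sqrt n\,\mathbb P(T_1=T_l,\,\cdot\,)$ converges weakly to the corresponding section of the Gaussian limit.

In that limit, $[(N_l-N_1)-2t(T_l-T_1)]/\sqrt n$ is $\mathcal N(2t\Delta,2(1-4t^2))$. It is uncorrelated with every difference of the $T_k$, and hence independent of them. Also $\bar Y$ concentrates exponentially at $\frac12+t$. Thus
$$\sqrt nB_1\to P'\min\{1,\gamma(\tfrac12+t)\}J(t),\qquad J(t)=\Phi\Big(\frac{\sqrt2\,\Delta t}{\sqrt{1-4t^2}}\Big)-\frac12,$$
with $J(\pm\frac12)=\pm\frac12$.

The numbers $\sqrt n(\mathbb E\delta^\gamma_k-P_k(u))$ are bounded and sum to zero. Using (16), we obtain

$$g_n(u,t)\to\Delta P'H(t),\qquad H(t)=\tfrac13\Delta\mu t-\min\{1,\gamma(\tfrac12+t)\}J(t). \tag{11}$$

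*Step 4: derivatives.* For real $t$ near zero, replacing $\min\{1,\gamma\bar Y\}$ by $\gamma\bar Y$ changes $g_n$ and its derivatives by exponentially small amounts. After this replacement, $g_n$ is uniformly bounded on a fixed complex neighborhood of $(\Delta e_1,0)$.

To verify this, consider the joint characteristic function of all differences $T_k-T_l$ and $N_k-N_l$. At $\theta=\frac12\mathbf 1$ their one-subject distribution is nondegenerate, so the function has modulus one only on a finite subgroup. For every $\theta$, translation by an element of this subgroup multiplies it by a constant of modulus one. Away from the subgroup it stays exponentially small for nearby complex $\theta$.

Near zero, its logarithm has linear coefficients $O(\sqrt n)$, and its quadratic term has negative definite real part of order $n$. So (10) holds around each peak. Inserting $\bar Y$ alters only one of the $N$ factors. Hence $B_k$ and $C_k$ are $O(n^{-1/2})$. Subtracting the Gaussian characteristic function gives $A_k-P_k(u)=O(n^{-1/2})$ in the same way.

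By Cauchy's estimates, the derivatives of $g_n$ up to order three are bounded near $(\Delta e_1,0)$. So (11) holds there together with its first two $t$-derivatives. We have
$$H'(0)=\frac{\Delta\mu}3-\frac{\gamma\Delta}{2\sqrt\pi},\qquad H''(0)=-\frac{2\gamma\Delta}{\sqrt\pi}<0.$$
Thus (4) has a solution $\gamma\to\gamma_\infty$. Together with step 1 and symmetry in treatments $2,\dots,K$, this makes $\theta^*$ stationary.

Consider the Hessian of $r+g_n/\sqrt n$ on a small fixed ball around $(\Delta e_1,0)$. Its $uu$ block is uniformly negative definite by lemma S4. Its $ut$ entries are $O(n^{-1/2})$, and its $tt$ entry is at most a negative constant times $n^{-1/2}$. By the Schur complement criterion, it is negative definite for large $n$. So $\theta^*$ maximizes regret on that ball.

*Step 5: global maximality.* I claim that $H(t)<0$ for $t\ne0$ when $\gamma=\gamma_\infty$. In that case the first term of $H$ is $(\gamma/2)\Delta t/\sqrt\pi$. For $t<0$ the claim follows from
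$$|J(t)|\le\frac{\Delta|t|}{\sqrt{\pi(1-4t^2)}},\qquad 1+2t<\sqrt{1-4t^2},$$
and it is immediate at $t=-\frac12$.

For $t>0$, the minimum in (11) exceeds $\gamma/2$, so it suffices to show $J(t)\ge\Delta t/\sqrt\pi$. This follows from $\Delta^2\le\pi$ (lemma S6) and
$$\Phi(w)-\tfrac12\ge\frac{w}{\sqrt{2\pi+4w^2}},\qquad w\ge0.$$
To check the last inequality, note that its two sides agree at $0$ and $\infty$. The log ratio of their derivatives is $\frac32\log(1+2w^2/\pi)-w^2/2$, which is first positive and then negative.

Take a global maximizer of regret, labelled so that treatment 1 is best. By lemma S5, $u\to\Delta e_1$. If $t$ had a nonzero limit point, (11) would put its regret below the regret at $(\Delta e_1,0)$. So the maximizer eventually lies in the ball of step 4, and equals $\theta^*$. $\square$

### A.3 Second-order expansions

Put $h=2/\sqrt n$. Consider independent $S_k\sim{\rm Bin}(N_k,\theta_k)$ and the rule that maximizes $S_k+x_k$, with real offsets $x_k$ and a fixed priority order for ties. Treatment $k$ beats $l$ exactly when $S_l\le S_k+i_{kl}$, for some integer $i_{kl}$. Define
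$$\beta_{kl}=i_{kl}+\tfrac12-(x_k-x_l)=-\beta_{lk}\in[-\tfrac12,\tfrac12],\qquad L_k=\sum_{l\ne k}\beta_{kl}\partial_l.$$
Let $m_k=h(N_k\theta_k+x_k)$, $v_k=h^2N_k\theta_k(1-\theta_k)$, and $\tau=\max_k|\theta_k-\frac12|$.

**Lemma S2** *Uniformly over all offsets, $N_k/n\in[\frac12,2]$, and $\tau\le\frac14$, treatment $k$ is chosen with probability*
$$\Big\{1-hL_k+\frac{h^2}2L_k^2-\frac{h^2}{24}\sum_{l\ne k}\partial_l^2+\sum_l\Big[\frac{hv_l(1-2\theta_l)}6\partial_l^3-\frac{h^2v_l}{48}\partial_l^4\Big]\Big\}P_k(m,v)+O(h^2\tau+h^3).$$

*Proof* Let $p_l$ be the two-term Edgeworth density for $h(S_l+x_l)$. The local expansion $\mathbb P(S_l=j)\approx hp_l(h(j+x_l))$ has total absolute error $O(h^3)$ (Petrov, 1975, chapter VII). For binomials this follows, uniformly, from Stirling's series. The midpoint Euler–Maclaurin formula then gives

$$\mathbb P(S_l\le j)=\int_{-\infty}^wp_l-\frac{h^2}{24}p_l'(w)+O(h^3),\qquad w=h(j+\tfrac12+x_l). \tag{12}$$

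Insert these in $\sum_j\mathbb P(S_k=j)\prod_{l\ne k}\mathbb P(S_l\le j+i_{kl})$. The argument in factor $l$ is $h(j+x_k)+h\beta_{kl}$. The summand is smooth with Gaussian tails, so replacing the sum by an integral costs $O(h^3)$. Expand in $h\beta_{kl}$. The third and fourth cumulants are $hv_l(1-2\theta_l)$ and $-h^2v_l/2+O(h^2\tau)$, which gives the formula. $\square$

Call a sequence of states *critical* if
$$\theta_k=\tfrac12+\frac{s+u_k}{2\sqrt n},\qquad s=o(\sqrt n),\qquad u\to\Delta e_j\ \text{ for some }j.$$
Apply lemma S2 to the balanced design, with $x=0$ and a uniformly random priority order. The term $L_k$ has mean zero, and $v_k=1-(s+u_k)^2/n$. By (16), along critical sequences,

$$2\sqrt nR=r(u)+\frac cn\,b(s)+o\Big(\frac{1+s^2}n\Big),\qquad b(s)=b^*-\tfrac12(s-s^*)^2. \tag{13}$$

Here $b^*$ is a constant and $s^*=\mathbb Ey-\mu/3=\mu/6-\Delta/2$. The variances contribute $-s^2/2+s\,\mathbb Ey$ to $b$, and the third cumulants contribute $-s\mu/3$.

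For fixed $s$, let $\theta_0=\frac12+s/(2\sqrt n)$ and $\sigma_0^2=n\theta_0(1-\theta_0)$. Let $\pi_s$ be the prior that starts from $\theta_0\mathbf 1$ and raises the log odds of one uniformly chosen treatment by $\Delta/\sigma_0$. Its support points have $u=(\Delta+O(1/n))e_j$.

In the balanced design the empirical success rule is Bayes for $\pi_s$. Since $r$ is stationary at $\Delta e_j$, $2\sqrt n$ times the Bayes risk is $c(1+b(s)/n)+o(1/n)$. By lemma S5, the rule's worst states are critical. Hence
$$2\sqrt nV_n=c(1+b^*/n)+o(1/n).$$

The next lemma compares Bayes risks across designs. Let $S_k\sim{\rm Bin}(N_k,\theta_0)$ be independent. Let $X_k$ be an increasing affine function of $S_k$, with mean $m_k$ and variance $v_k$. Let $j_k(z)$ be the real value of $S_k$ at which $X_k=z$, and put $\beta_k(z)=\frac12-\{j_k(z)\}$, where braces denote the fractional part. Let $M$ be the moment generating function at $\Delta$ of a standardized ${\rm Bin}(n,\theta_0)$ variable. Define
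$$\mathcal E=1-\frac{\mathbb Ee^{\Delta\max_kX_k}}{KM},\qquad\Pi=\frac4{K(K-1)}\sum_{k<l}\mathbb E[\beta_k(\zeta)\beta_l(\zeta)].$$
Let $\mathcal E_0$ be the value of $\mathcal E$ when $N_k=n$, $m=0$, and $v=\mathbf 1$. Let $\Psi(m,v)$ be the value of $\mathbb Ee^{\Delta\max_kX_k}/(Ke^{\Delta^2/2})$ for normal $X_k$.

**Lemma S3** *If $N_k/n\to1$, $m\to0$, and $v\to\mathbf 1$, then*
$$\frac{\mathcal E}{\mathcal E_0}=1-\frac{\Psi(m,v)-\Psi(0,\mathbf 1)}{\Delta P'}+\frac{\Pi-1/6}n+o(1/n).$$

*Proof* Write $\mathbb Ee^{\Delta\max X_k}=\int\Delta e^{\Delta z}(1-\prod_kF_k(z))\,dz$, where $F_k$ is the distribution function of $X_k$. Subtract the same integral for the normal distribution functions $\Phi_k$. By Hoeffding's inequality we may restrict to $|z|\le(\log n)^{2/3}$, where $e^{\Delta z}=n^{o(1)}$.

Let $h_k\sim h$ be the span of $X_k$. By (12), up to errors that contribute $o(1/n)$,
$$F_k=\Phi_k+h_k\beta_k\Phi_k'+\tfrac12h^2(\beta_k^2-\tfrac1{12})\phi'+Q/n.$$
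Here $Q$ depends only on $s$, because the third and fourth cumulants are $(-2s+o(1))/n$ and $(-2+o(1))/n$.

Both $\beta_k$ and $\beta_k^2-\frac1{12}$ have period $h_k$ and mean zero. Integrating by parts twice shows that the terms linear in either contribute $o(1/n)$. The cross terms contribute
$$-h^2\int\Delta e^{\Delta z}\phi^2\Phi^{K-2}\sum_{k<l}\beta_k\beta_l\,dz=-Ke^{\Delta^2/2}\,\Delta P'\,\Pi/n.$$
For $\mathcal E_0$ all the $\beta_k$ coincide, so $\Pi\to\frac16$. Subtract, and use $\mathcal E_0=\Delta P'+O(1/n)$ and $M=e^{\Delta^2/2}+O(1/n)$. $\square$

I will also use
$$2\int_0^1(\tfrac12-\{x\})(\tfrac12-\{x+a\})\,dx=\mathcal B(a):=\sum_{i\ge1}\frac{\cos2\pi ia}{\pi^2i^2},$$
where $\mathcal B(0)=\frac16$ and $\mathcal B(\frac12)=-\frac1{12}$.

### A.4 The design comparisons

**Proof of theorem 3** *Step 1: lower bounds on regret.* Suppose first that $N_k/n\to1$. Take $s=s^*$, let $X_k$ be $S_k$ standardized under $\theta_0$, and put $M_k(\Delta)=\mathbb Ee^{\Delta X_k}$. Let state $k$ have likelihood ratio $e^{\Delta X_k}/M_k$ with respect to $\theta_0\mathbf 1$. In this state, treatment $k$ is better than the others by
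$$g_k=\sqrt{\theta_0(1-\theta_0)/N_k}\ M_k'/M_k.$$
Give state $k$ prior weight proportional to $M_k/g_k$. The Bayes risk is then
$$\frac{\sum_kM_k-\mathbb Ee^{\Delta\max_kX_k}}{\sum_kM_k/g_k}.$$
By the cumulant expansion, $M_k$ and $M_k'$ are within $o(1/n)$ of their balanced values. Lemma S3 therefore gives

$$\frac V{V_n}\ge\frac{K\sqrt n}{\sum_k\sqrt{N_k}}\Big[1+\frac{\Pi-1/6}n+o(1/n)\Big]. \tag{14}$$

In part 1, $j_k(z)-j_l(z)\to(d_k-d_l)/2$ locally uniformly. So $2\mathbb E[\beta_k\beta_l]\to\mathcal B((d_k-d_l)/2)$, and
$$\Pi\to\frac16-\frac{K_o(K-K_o)}{2K(K-1)}.$$
By (14), $\limsup\Gamma$ is at most the claimed limit.

For part 2, write $2\sum_{k<l}\beta_k\beta_l=(\sum_k\beta_k)^2-\sum_k\beta_k^2$. Modulo one, $\sum_k\beta_k(z)$ is an affine function whose slope diverges. Its square is at least its squared distance to the integers, and the mean of that distance squared tends to $\frac1{12}$. Also $\mathbb E\beta_k^2\to\frac1{12}$. Hence $\liminf\Pi\ge-1/(6K)$, and (14) gives
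$$\Gamma\le\frac{K+1}3-\frac{1+o(1)}{4n}\sum_k(N_k-n)^2+o(1).$$

If instead $(N_k/n)_k$ has a limit point other than $\mathbf 1$, add $\lceil\sqrt n\rceil$ subjects to each arm. This cannot raise $V$. By the central limit theorem and uniform integrability, the same prior has Bayes risk asymptotic to $cK/(2\sum_k\sqrt{N_k})$. Strict concavity of the square root gives $\Gamma\to-\infty$ along that subsequence. This proves part 2.

*Step 2: a matching rule for part 1.* Fix an integer $L$ and constants $a_k\ge0$. Let $S_k'$ count the successes among the first $L$ subjects in arm $k$. Round $S_k'/L$ randomly, without bias, to a neighboring point $C_k\in\{0,\frac12,1\}$. Draw independent $A_k\sim{\rm Bernoulli}(a_k/\sqrt n)$. Choose the largest score
$$S_k-d_kC_k+A_k,$$
breaking ties by a uniformly random order.

Since ${\rm Cov}(S_k,C_k)=\theta_k(1-\theta_k)$, score $k$ has mean $n\theta_k+a_k/\sqrt n$ and variance
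$$(n-d_k)\theta_k(1-\theta_k)+d_k^2\,{\rm Var}\,C_k+o(1).$$
By lemma S5 only critical sequences matter. Along them,
$$\mathbb P(C_k\ne\tfrac12)=2\mathbb E|S'_k/L-\tfrac12|\le L^{-1/2}+o(1).$$

Apply lemma S2 to the counts $S_k-S_k'$, conditionally on the order and on the bounded offsets $x_k=S_k'-d_kC_k+A_k$. Given $x$, each $\beta_{kl}$ is either zero or a symmetric $\pm\frac12$, so $L_k$ has mean zero. Expand in $x-\mathbb Ex$ and use $\partial/\partial v_l=\frac12\partial_l^2$. Up to $O(L^{-1/2}/n)$, the result differs from (13) in three ways:

- The means shift by $2a_k/n$.
- The variances shift by $-d_k/n$.
- $\beta_{kl}$ is zero rather than $\pm\frac12$ when $d_k-d_l$ is odd.

When $j$ is best, $b(s)$ in (13) is therefore replaced by
$$b(s)+w_j-\frac{2K(a_j-\bar a)}{(K-1)\Delta}+O(L^{-1/2}).$$
Here bars denote averages over treatments. The constant $w_j$ comes from the last two changes and does not depend on $L$ or $a$. Choose $a$ so that the two middle terms sum to $\bar w$ for every $j$.

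It remains to compute $\bar w$. By (16), the variance shifts contribute $-\bar d/2$. For any triple, $\beta_{jk}+\beta_{kl}+\beta_{lj}$ is an odd multiple of $\frac12$. It cannot be $\pm\frac32$, because priorities are transitive. Squaring and summing over triples gives
$$\sum_j\ \sum_{k\ne l;\ k,l\ne j}\beta_{jk}\beta_{jl}=(K-2)\sum_{k<l}\beta_{kl}^2-\frac14\binom K3.$$
By (16), it follows that
$$\frac1K\sum_j\frac{h^2}2L_j^2P_j(\Delta e_j)=\frac{\text{constant}}n-\frac{2\Delta P'}{nK(K-1)}\sum_{k<l}\beta_{kl}^2.$$
Exactly $K_o(K-K_o)$ of the squares fall from $\frac14$ to zero. Hence
$$\bar w=-\frac1{2K}\Big[\sum_kd_k+\frac{K_o(K-K_o)}{K-1}\Big].$$
Since $r\le c$ and $b$ is a strictly concave quadratic,
$$2\sqrt nV\le c\Big[1+\frac{b^*+\bar w+O(L^{-1/2})}n\Big]+o(1/n).$$
Let $n\to\infty$ and then $L\to\infty$. $\square$

**Proof of theorem 4** Put $\eta_k=N_k/n-1$. Then $\mathbb E\eta=0$, ${\rm Cov}(\eta_k,\eta_l)=(\mathbb 1(k=l)-1/K)/n$, and $\mathbb E|\eta|^3=O(n^{-3/2})$. The event $|\eta|>n^{-1/3}$ has probability smaller than any power of $n$, and I discard it.

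*Step 1: Bayes risk.* Under $\pi_s$, the likelihood ratio for state $k$ is $e^{\Delta X_k}/M$, where
$$X_k=(S_k-N_k\theta_0)/\sigma_0-\eta_k(\log M)/\Delta.$$
So the Bayes rule $\delta_s$ maximizes $S_k-\kappa N_k$, where
$$\kappa=\frac12+\frac{g+o(1)}{2\sqrt n},\qquad g=s+\frac\Delta2.$$
Let it break ties uniformly. The Bayes risk is $\mathbb E[\mathcal E]/\mathcal E_0$ times its balanced value. Apply lemma S3 given the allocation, with $m_k=-\eta_k(\log M)/\Delta$ and $v_k=1+\eta_k$. Note that $(\log M)/\Delta\to\Delta/2$.

Regard $\Psi(-\Delta\eta/2,\mathbf 1+\eta)$ as a function of $\eta$, and use subscripts for its derivatives. The heat equation gives
$$\Psi_1=\frac\Delta{2K}\int\phi_{\eta_1}\,dF_{-1}.$$
Here $\phi_\eta$ is the $\mathcal N(\Delta+\Delta\eta/2,1+\eta)$ density, and $F_{-1}$ is the distribution function of the largest of the other $K-1$ normals. At $\eta=0$ this yields
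$$\Psi_1=\frac{\Delta P'}{2K},\qquad\Psi_{11}=\tfrac12\Psi_1(\mathbb E[y\zeta]-1).$$
On the diagonal $\Psi=P(\Delta\sqrt{1+\eta_1})$, so $\Psi_{11}+(K-1)\Psi_{12}=\frac12\Psi_1(\Delta\mathbb Ey-1)$. Hence
$$\mathbb E\Psi-\Psi(0,\mathbf 1)=\frac{K-1}{2n}(\Psi_{11}-\Psi_{12})+o(1/n)=\frac{\Delta P'G}{2Kn}+o(1/n).$$

Next, $j_k-j_l=\kappa(N_k-N_l)$, so $\mathbb E\Pi=\mathbb E\mathcal B(\kappa(N_1-N_2))+o(1)$. For a positive integer $i$,
$$\mathbb E\cos\big(2\pi i\kappa(N_1-N_2)\big)=\Big[1-\frac2K(1-\cos2\pi i\kappa)\Big]^{Kn}.$$
Since $K\ge3$, this tends to zero for odd $i$. For even $i$ it tends to $e^{-\pi^2i^2g^2}$. Thus $\mathbb E\Pi\to\psi(g)$.

So $2\sqrt n$ times the Bayes risk is $c(1+B(s)/n)+o(1/n)$, where
$$B(s)=b(s)-\frac16+\psi\Big(s+\frac\Delta2\Big)-\frac G{2K}.$$
Since $\Gamma_K=2K(b^*-\max B)$, this proves $\limsup\Gamma\le\Gamma_K$.

*Step 2: regret of the Bayes rules.* Fix $s_0$ and the corresponding $\kappa$. Along a critical sequence, apply lemma S2 to $\delta_{s_0}$ given the allocation. Here
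$$m_k=(1+\eta_k)\big(s+u_k-2\sqrt n(\kappa-\tfrac12)\big),\qquad v_k=(1+\eta_k)\big(1-(s+u_k)^2/n\big).$$
Expand in $\eta$. The third-order remainder has mean $O((1+|s|)^3n^{-3/2})=o((1+s^2)/n)$.

The random shifts $s\eta_k$ contribute $\frac{s^2}{2n}\sum_l\partial_l^2P_k$. This cancels the contribution of the variance reduction $s^2/n$. By exchangeability $\mathbb E\beta_{kl}=0$. So the term $hL_k$ contributes only through $h\,\mathbb E[\beta_{kl}\eta_i]=O(1/n)$, multiplied by affine functions of $s$. The remaining terms of order $1/n$ are also affine in $s$. Therefore

$$2\sqrt nR(\delta_{s_0},\theta)=r(u)+\frac cn\,\ell_n(s)+o\Big(\frac{1+s^2}n\Big), \tag{15}$$

where $\ell_n$ is affine with bounded coefficients.

Along any subsequence we may assume $\ell_n\to\ell$. The rule is permutation invariant, and it is Bayes for $\pi_{s_0}$. Evaluating (15) under $\pi_s$ therefore gives $\ell\ge B$ everywhere and $\ell(s_0)=B(s_0)$.

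Let $s^\circ$ maximize $B$, and take $s_0=s^\circ\pm\varepsilon$. The two resulting lines have slopes of weakly opposite signs. These slopes stay bounded as $\varepsilon\to0$, because both lines lie above $B$ at $s^\circ\pm1$. Hence some mixture of the two rules has a constant limiting line, with value at most $\max B+O(\varepsilon)$.

*Step 3: controlling large $s$.* Consider the rule that maximizes $(S_k+U_k)/N_k$, where the $U_k$ are independent and uniform on $(-\frac12,\frac12)$. Interpolating (12) shows that the distribution function of $S_k+U_k$ is within $O(h\tau+h^2)$ of the normal one. Replace the scores by normals one at a time and average over $\eta$. Along critical sequences this gives
$$2\sqrt nR=r(u)-\frac{(c+o(1))s^2}{2n}+O\Big(\frac{1+|s|}n\Big).$$

Use this rule with probability $\varepsilon$, and the mixture from step 2 otherwise. Lemma S5, applied to each component, shows that the worst states of the combined rule are critical. The term $-\varepsilon cs^2/(2n)$ absorbs the part of the remainder in (15) that grows with $s$. So $2\sqrt n$ times maximum regret is at most
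$$c\Big[1+\frac{\max B+O(\varepsilon)}n\Big]+o(1/n).$$
Letting $\varepsilon\to0$ proves $\Gamma\to\Gamma_K$.

Finally, $0<\psi\le\frac1{24}$ gives $G+K/4\le\Gamma_K\le G+K/3$. The remaining claims follow from lemma S6. $\square$

## B The Gaussian selection problem

Let $\lambda=\phi/\Phi$. This function is convex, and $-1<\lambda'=-\lambda(z+\lambda)<0$ (Sampford, 1953). In particular it is decreasing and log-concave. Integration by parts gives $\mu=(K-2)\mathbb E\lambda(\zeta)$.

Differentiate $P_1(u)=\int\phi(z-u_1)\prod_{l\ge2}\Phi(z-u_l)\,dz$ at $u=\Delta e_1$. For distinct $l,l'\ge2$, this gives

$$\begin{gathered}\partial_lP_1=-\frac{P'}{K-1},\qquad\partial_1^2P_1=P'\,\mathbb Ey,\qquad\partial_l^2P_1=-\frac{P'\,\mathbb E\zeta}{K-1},\\(K-2)\,\partial_l\partial_{l'}P_1=\frac{\mu P'}{K-1},\qquad\sum_k\partial_k^2P_1=-\Delta P',\qquad\sum_k\partial_k^3P_1=-\Delta\mu P'.\end{gathered} \tag{16}$$

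The worst-case configuration in the next lemma is classical; see Somerville (1954). I give a proof because uniqueness and nondegeneracy are needed.

**Lemma S4** *Modulo multiples of $\mathbf 1$, the maximizers of $r$ are exactly the points $\Delta e_j$, and the Hessian there is negative definite. The maximum $c$ is strictly increasing in $K$.*

*Proof* The function $1-P$ is log-concave, since it is the survival function of a log-concave density. So $x(1-P(x))$ has a unique, nondegenerate maximum. This maximum strictly increases with $K$.

Put $u_l=-g_l$, with $g_1=0$ and $g_l\ge0$. As some gaps diverge, $r$ reduces to the problem with fewer treatments. By induction on $K$, its maximum is therefore attained.

Let $\lambda_l=\lambda(z+g_l)$ and $H_i(z)=\sum_l(g_i-g_l)\lambda_l$. Let $\mathbb E_i$ refer to the density proportional to $\lambda_i\prod_l\Phi(z+g_l)$. Then
$$\partial r/\partial g_i=P_i\,(1-\mathbb E_iH_i).$$
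This is positive at $g_i=0$, so maximizers are interior.

If $g_j$ is the largest gap, then both $H_j$ and $\lambda_j/\lambda_i$ are nonincreasing. Hence
$$\mathbb E_jH_j\ge\mathbb E_iH_j=\mathbb E_iH_i+(g_j-g_i)\,\mathbb E_i\textstyle\sum_l\lambda_l.$$
So $g_2=\dots=g_K$ at a stationary point. Taking $g_j=\Delta+\varepsilon$ and $g_i=\Delta-\varepsilon$ in the same inequality shows that the second derivative in direction $e_j-e_i$ is negative. By symmetry, the Hessian is scalar on the span of these directions, and the common-gap direction is its remaining eigenvector. $\square$

**Lemma S5** *Let a rule maximize scores $X_k$. Suppose $X_k-X_l$ has mean $2\sqrt n(\theta_k-\theta_l)+o(1)$ and bounded variance, uniformly in $\theta$. Suppose also that, among treatments whose means tend to a common limit $\theta_\infty$, the centered score differences converge in law to differences of independent $\mathcal N(0,v(\theta_\infty))$ variables, with $v\le1$.*

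*Then $\limsup2\sqrt nR\le c$ along every sequence of states. If $2\sqrt nR\to c$, then along subsequences $2\sqrt n(\theta-\mathbf 1\min_k\theta_k)\to\Delta e_j$ and $v(\theta_\infty)=1$.*

*Proof* By Chebyshev's inequality, a treatment with large scaled gap $g$ contributes $O(1/g)$ to scaled regret. Pass to a subsequence on which all scaled gaps converge in $[0,\infty]$. The treatments with finite gaps contribute $\sqrt v\,r(u/\sqrt v)$ in the limit, with $r$ computed for those treatments alone. They contribute zero if $v=0$. Now apply lemma S4. $\square$

Under random assignment, suitably scaled scores $S_k-\kappa N_k$ with $\kappa\to\frac12$ have $v\equiv1$. These include $T_k$. The other scores used in appendix A have $v(\theta)=4\theta(1-\theta)$.

**Lemma S6** *Let $K\ge3$.*

1. *$0<\mu<(K-2)/2$. If $\mu<3/\sqrt\pi$, then $\Delta^2\le\pi$.*
2. *$G+K/4>0$.*
3. *$G<0$ for $K=3$. As $K\to\infty$, both $\mu$ and $G/K$ tend to infinity.*

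*Proof* Put $m=-\mathbb Ey=(\Delta-\mu)/2$. The first-order condition for $\Delta$ can be written
$$\Delta=\int_0^\infty\frac{P'(\Delta+x)}{P'(\Delta)}\,dx=\mathbb E\int_0^\infty e^{xy-x^2/2}\,dx.$$
The log density of $y$ has second derivative at most $-2$. So $y$ and all its exponential tilts have variance at most $\frac12$ (Brascamp & Lieb, 1976). Together with Jensen's inequality, this gives

$$\frac1{\lambda(-m)}\le\Delta\le\int_0^\infty e^{-mx-x^2/4}\,dx. \tag{17}$$

For $m\ge0$ the integral is at most $2/(m+\sqrt{m^2+4/\pi})$ (Abramowitz & Stegun, 1964, 7.1.13). Hence

$$\Delta^2\le\pi(1-m\Delta)\qquad\text{if }m\ge0. \tag{18}$$

*Part 1.* Since $m<\Delta/2$ and $1/\lambda(-0.4)>0.9$, (17) forces $\Delta>0.8$. Let $\xi\sim\mathcal N(\Delta/2,\frac12)$. Because $\lambda$ decreases and $\Phi^{K-3}$ is nondecreasing,
$$\mathbb E\lambda(\zeta)\le\frac{\mathbb E\phi(\xi)}{\mathbb E\Phi(\xi)}=\sqrt{2/3}\;\lambda(\Delta/\sqrt6)<\tfrac12.$$
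This bounds $\mu$. The bound on $\Delta$ follows from (18) if $m\ge0$, and from $\Delta<\mu<3/\sqrt\pi$ otherwise.

*Part 2.* Put $x=m(\Delta-m)$. Then
$$4G+K=K\,{\rm Var}\,y-(K-1)x+m^2+1.$$
This is positive if $m\le0$, so let $m>0$. By (18),
$$0\le\mu^2=\Delta^2-4x\le\pi-(\pi+4)x,$$
so $x<0.44$. The information inequality gives ${\rm Var}\,y\ge1/\mathcal I$, where
$$\mathcal I=2+(K-2)\,\mathbb E\big[\lambda(\zeta)(\zeta+\lambda(\zeta))\big]\le K.$$
For $K\le5$ we obtain $4G+K\ge2-4x>0$.

For $K\ge6$, note that $\lambda(\zeta)$ and $\zeta+\lambda(\zeta)$ are negatively correlated. Also $\mathbb E\zeta=\mu+m$ and $\mu m\le x$. Thus
$$\mathcal I\le2+x+\tfrac54\mu^2\le5.93-7.92x.$$
So $x\mathcal I<10/9$, and ${\rm Var}\,y>0.9x$. Since $\mu$ and $\mathbb E\zeta$ are below $\Delta\le\sqrt\pi$, Jensen's inequality gives $K-2\le\sqrt\pi/\lambda(\sqrt\pi)<22$. Therefore $4G+K>1-(0.1K-1)x>0$.

*Part 3.* For $K=3$ we have $\mu<\frac12<\Delta$, so $0<m<\Delta/2$. Then
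$$4G=3\,{\rm Var}\,y+3m^2-2\Delta m-2<0.$$
Finally, suppose $\mathbb Ey$ stays bounded above along a sequence $K\to\infty$. By (17), so do $\Delta$, $\mathbb E\zeta$, and $\mu$. This contradicts $\mu\ge(K-2)\lambda(\mathbb E\zeta)$. Hence $\mathbb Ey\to\infty$, and (2) gives $\mu\to\infty$ and $G/K\to\infty$. $\square$

## References

Abramowitz, M., & Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Aradillas Fernández, A., Blanchet, J., Montiel Olea, J. L., Qiu, C., Stoye, J., & Tan, L. (2024). ε-minimax solutions of statistical decision problems. Working paper.

Bahadur, R., & Goodman, L. (1952). Impartial decision rules and sufficient statistics. *The Annals of Mathematical Statistics, 23*, 553–562.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis, 22*, 366–389.

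Chen, H., & Guggenberger, P. (2025). A note on minimax regret rules with multiple treatments in finite samples. *Econometric Theory*.

Decrouez, G., & Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli, 19*, 1268–1293.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Mathematica, 77*, 1–125.

Guggenberger, P., & Huang, J. (2025). On the numerical approximation of minimax regret rules via fictitious play. arXiv:2503.10932.

Hirano, K., & Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica, 77*, 1683–1701.

Hodges, J. L., & Lehmann, E. L. (1970). Deficiency. *The Annals of Mathematical Statistics, 41*, 783–801.

Joo, J. (2025). Selecting the best arm in one-shot multi-arm RCTs: The asymptotic minimax-regret decision framework for the best-population selection problem. arXiv:2509.03796.

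Lehmann, E. L. (1966). On a theorem of Bahadur and Goodman. *The Annals of Mathematical Statistics, 37*, 1–6.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica, 72*, 1221–1246.

Manski, C. F., & Tetenov, A. (2016). Sufficient trial size to inform clinical practice. *Proceedings of the National Academy of Sciences, 113*, 10518–10523.

Masten, M. A. (2023). Minimax-regret treatment rules with many treatments. *The Japanese Economic Review, 74*, 501–537.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics, 24*, 130–132.

Schlag, K. H. (2006). Eleven: Tests needed for a recommendation. European University Institute working paper.

Somerville, P. N. (1954). Some problems of optimum sampling. *Biometrika, 41*, 420–429.

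Stoye, J. (2009). Minimax regret treatment choice with finite samples. *Journal of Econometrics, 151*, 70–81.
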